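\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=28mm]{geometry}
\newcommand{\N}{\mathbb{N}}
\newcommand{\So}{\mathrm{S}}
\newcommand{\spa}{\mathrm{span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Disjointly non-singular operators and disjoint tuples in order intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bilokopytov's theorem that four properties of an operator on an order continuous Banach lattice are equivalent: being disjointly non-singular (DNS), being $\infty$-DNS, being $n$-DNS for some $n\in\N$, and complementing the unbounded norm topology. The proof uses only lattice inequalities, the pigeonhole principle and the convergence of decreasing positive sequences. It needs no functionals, no measures and no comparison of topologies.

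MSC2020 46B42, 47A53, 47B60.
\end{abstract}

\section{Introduction and preliminaries}

Disjointly non-singular (DNS) operators were defined by Gonz\'alez, Mart\'inez-Abej\'on and Martin\'on \cite{gmm} through their behavior on infinite disjoint sequences. On an order continuous Banach lattice this property turns out to be both uniform and finite. Bilokopytov \cite[Theorem 5.3]{b22} showed that it is equivalent to the $\infty$-DNS property, and also to complementing the unbounded norm topology. Gonz\'alez and Martin\'on \cite[Section 5]{gm}, extending a result on $L_1$ from \cite{jnst}, proved that in the presence of a weak unit it can be tested on disjoint tuples of one fixed length. The complete statement, with no weak unit and with the simplest earlier proof known to us, is \cite[Theorem 4.8]{b25}. It is Theorem \ref{main} below.

Both \cite{gm} and \cite{b25} locate a small member of a long disjoint tuple by weighing the tuple with something additive, and then need a theorem to get back to the norm. In \cite{gm} the weight is a measure, which comes from representing the lattice as a function space. In \cite{b25} it is a positive functional. There the counting is done in the unbounded absolute weak (uaw-) topology, disjoint sequences are extracted in the unbounded norm topology, and the two halves are joined by the theorem that these topologies coincide. That theorem is taken from the theory of order continuous locally solid topologies; see \cite[Theorem 5.5 and Example 5.6]{tay}, where it is derived by means of universal completions, or \cite[Proposition 6.3]{dot} for a route through duality.

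Our point is that this detour can be dropped: the triangle inequality is enough to do the counting with the norm itself. This is shown in Section \ref{tuples}, by an argument that we have not seen elsewhere. In Section \ref{ops} we apply a standard disjointification to turn the DNS property into a single inequality, from which all parts of the theorem can be read off.\medskip

We now fix the terminology. Throughout, $F$ is a real Banach lattice with unit sphere $\So_F$, and $T$ is a bounded operator from $F$ into a Banach space. An operator is \emph{strictly singular} if there is no infinite-dimensional subspace on which it is bounded below. We say that $T$ is \emph{DNS} if there is no disjoint sequence of nonzero vectors on whose closed span $T$ is strictly singular. For $2\le n\le\infty$, it is \emph{$n$-DNS} if for some $r>0$ every disjoint $n$-tuple in $\So_F$ (a sequence, if $n=\infty$) has a member $f$ with $\|Tf\|>r$.

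Order continuity will be used only through the following textbook property (see \cite[Theorem 2.4.2]{mn}):
\begin{equation}\label{oc}
\text{every decreasing sequence in } F_+ \text{ converges in norm.}\tag{OC}
\end{equation}

In \cite{b25} the symbol $\tau_F$ stands for the unbounded modification of any Hausdorff order continuous locally solid topology on $F$. (The notation is unambiguous because every choice produces the weakest such topology \cite{con,tay}. We make one choice and never compare it with another.) For order continuous $F$ we choose the norm topology, so that $\tau_F$ is the \emph{unbounded norm topology}: a net $(f_p)$ is $\tau_F$-null if and only if $\||f_p|\wedge h\|\to0$ for every $h\in F_+$. Finally, $T$ \emph{(sequentially) complements} $\tau_F$ if no $\tau_F$-null net (sequence) $(f_p)$ in $\So_F$ satisfies $\|Tf_p\|\to0$.

\section{Disjoint tuples in order intervals}\label{tuples}

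The next result says that the unbounded norm topology is uniformly exhaustive. The statement is part of \cite[Proposition 4.7]{b25}, where it is deduced from the coincidence of topologies discussed above. The idea of our proof is that if $[0,u]$ contains arbitrarily long disjoint tuples of large vectors, then one of these vectors can be subtracted from $u$ without destroying this property.

\begin{proposition}\label{short}
Let $F$ be order continuous, $h\in F_+$ and $\varepsilon>0$. There is $n\in\N$ such that every disjoint $n$-tuple in $[0,h]$ has a member of norm less than $\varepsilon$.
\end{proposition}
\begin{proof}
Put $A(u,c):=\{y\in[0,u]:\|y\|\ge c\}$. Call $u\in F_+$ \emph{wide} if, for some $c>\frac\varepsilon2$, the set $A(u,c)$ contains arbitrarily long disjoint tuples. If the proposition fails, then $h$ is wide. We show that
\begin{center}
\emph{for every wide $u$ there is $x\in[0,u]$ such that $\|x\|>\frac\varepsilon2$ and $u-x$ is wide.}
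\end{center}
Applied repeatedly, starting from $h$, this gives a decreasing sequence in $F_+$ whose consecutive terms are more than $\frac\varepsilon2$ apart, contrary to \eqref{oc}.

Let $u$ be wide with constant $c$. Take $m\in\N$ with $c':=c-\frac{\|u\|}{m}>\frac\varepsilon2$, and take disjoint $x_1,\dots,x_m\in A(u,c)$. Then $\sum_k x_k=\bigvee_k x_k\le u$. For $y\in A(u,c)$, averaging the inequalities $y\le x_k+(y-x_k)^+$ gives
\begin{equation}\label{avg}
y\le \frac um+\frac1m\sum_{k=1}^m (y-x_k)^+ .
\end{equation}
Taking norms, we find an index $k=k(y)$ with $\|(y-x_k)^+\|\ge c'$. Since $(y-x_k)^+\le u-x_k$, this means that $(y-x_k)^+\in A(u-x_k,c')$.

There are only $m$ indices. By the pigeonhole principle, for one of them, say $k$, there are arbitrarily long disjoint tuples in $A(u,c)$ all of whose members $y$ have $k(y)=k$. The map $y\mapsto(y-x_k)^+$ sends these tuples into $A(u-x_k,c')$, and keeps them disjoint because $0\le(y-x_k)^+\le y$. Hence $u-x_k$ is wide, while $\|x_k\|\ge c>\frac\varepsilon2$.
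\end{proof}

\section{DNS and $n$-DNS operators}\label{ops}

The two propositions of this section hold in every Banach lattice. The first is the usual working form of the definition, due to \cite[Theorem 2.8]{gmm}; we include a proof for completeness.

\begin{proposition}\label{seq}
$T$ is DNS if and only if there is no disjoint $(e_n)_{n\in\N}\subset\So_F$ with $\|Te_n\|\to0$.
\end{proposition}
\begin{proof}
Suppose that $T$ is strictly singular on the closed span of a disjoint sequence of nonzero vectors. Then it is not bounded below on the span of any tail of that sequence. So we can choose successive finite blocks $e_n\in\So_F$ with $\|Te_n\|<\frac1n$, and these are disjoint.

Conversely, given $(e_n)$ as in the statement, pass to a subsequence with $\|Te_n\|\le2^{-n}$. Disjointness gives $|a_j|\le\|\sum_n a_ne_n\|$ for all finite linear combinations, so $T$ has norm at most $2^{-m}$ on $E_m:=\overline{\spa}\{e_n\}_{n>m}$. Each $E_m$ has finite codimension in $E_0$, and hence meets every infinite-dimensional subspace of $E_0$ nontrivially. Thus $T$ is strictly singular on $E_0$.
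\end{proof}

The second rests on the Kadec--Pe\l czy\'nski disjointification. We follow Deng, O'Brien and Troitsky \cite[Theorem 3.2]{dot}, except that all overlaps are collected in one series, and we treat the signs as in \cite[Proposition 3.1]{b25}. The resulting inequality is an explicit form of the separation condition in \cite[Theorem 2.2]{b22}.

\begin{proposition}\label{ineq}
If $T$ is DNS, then there are $h\in F_+$ and $\delta>0$ such that
\begin{equation}\label{key}
\|Tf\|+\||f|\wedge h\|\ge\delta\qquad\text{for every } f\in\So_F .
\end{equation}
\end{proposition}
\begin{proof}
Otherwise we can recursively choose $f_n\in\So_F$ with
$$\|Tf_n\|+\|w_n\|<2^{-n},\qquad\text{where } w_n:=|f_n|\wedge\sum_{k<n}|f_k| .$$
Put $v_n:=\sum_{j\ge n}w_j$ and $e_n:=(f_n^+-v_n)^+-(f_n^--v_n)^+$. Then $|e_n|=(|f_n|-v_n)^+$ and $|f_n-e_n|\le v_n$. For $k<n$ we have $|f_k|\wedge|f_n|\le w_n\le v_n\le v_k$, and therefore
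$$|e_k|\wedge|e_n|\le\big(|f_k|\wedge|f_n|-v_n\big)^+=0 .$$
So $(e_n)$ is disjoint. Since $\|v_n\|\le2^{1-n}$, we also have $\|e_n\|\to1$ and $\|Te_n\|\to0$. After normalization, a tail of $(e_n)$ contradicts Proposition \ref{seq}.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.8]{b25}}]\label{main}
For an operator $T$ on an order continuous Banach lattice $F$, the following are equivalent:
\begin{itemize}
\item[(i)] $T$ is DNS;
\item[(ii)] $T$ is $\infty$-DNS;
\item[(iii)] $T$ is $n$-DNS for some $n\in\N$;
\item[(iv)] $T$ complements $\tau_F$;
\item[(iv')] $T$ sequentially complements $\tau_F$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(iii): Take $h$ and $\delta$ from Proposition \ref{ineq}, and then $n\ge2$ from Proposition \ref{short} with $\varepsilon=\frac\delta2$. If $f_1,\dots,f_n\in\So_F$ are disjoint, so are the vectors $|f_k|\wedge h\in[0,h]$. Hence $\||f_k|\wedge h\|<\frac\delta2$ for some $k$, and \eqref{key} gives $\|Tf_k\|>\frac\delta2$.

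(iii)$\Rightarrow$(ii) is clear. (ii)$\Rightarrow$(i) follows from Proposition \ref{seq}, since (ii) applies to every tail of a disjoint sequence.

(i)$\Rightarrow$(iv): Along a $\tau_F$-null net in $\So_F$ with $\|Tf_p\|\to0$, the left side of \eqref{key} would tend to $0$.

(iv)$\Rightarrow$(iv') is clear.

(iv')$\Rightarrow$(i): Let $(e_k)_{k\in\N}\subset\So_F$ be disjoint. For any $h\in F_+$ and $\varepsilon>0$, Proposition \ref{short} allows only finitely many $k$ with $\||e_k|\wedge h\|\ge\varepsilon$. Thus $(e_k)$ is $\tau_F$-null, and so $\|Te_k\|\not\to0$. By Proposition \ref{seq}, $T$ is DNS.
\end{proof}

A closed subspace $E\subset F$ is \emph{dispersed} if no disjoint $(e_k)_{k\in\N}\subset\So_F$ satisfies $d(e_k,E)\to0$. Taking for $T$ the quotient map onto $F/E$, we recover the finite description of these subspaces from \cite[Corollary 4.9]{b25}.

\begin{corollary}
A closed subspace $E$ of an order continuous Banach lattice $F$ is dispersed if and only if there are $n\in\N$ and $r>0$ such that every disjoint $n$-tuple in $\So_F$ has a member at distance more than $r$ from $E$.
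\end{corollary}

\begin{remark}
Although we did not need it, the coincidence of $\tau_F$ with the uaw-topology also follows from the argument of Section \ref{tuples}. A net $(f_p)$ is uaw-null if $|f_p|\wedge h\to0$ weakly for every $h\in F_+$, so the claim is that no set $A(h,\varepsilon)$ with $\varepsilon>0$ contains a weakly null net. This time call $u$ wide if $A(u,c)$ contains such a net for some $c>\frac\varepsilon2$. Mazur's theorem gives a convex combination $z=\sum_k t_kx_k$ of vectors $x_k\in A(u,c)$ with $c':=c-\|z\|>\frac\varepsilon2$, and $y\le z+\sum_k t_k(y-x_k)^+$ takes the place of \eqref{avg}. Pass to a subnet on which $k(y)$ has a constant value $k$. As $0\le(y-x_k)^+\le y$, its image in $A(u-x_k,c')$ is weakly null. So $u-x_k$ is wide, and the proof ends as before.
\end{remark}

\end{document}
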